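\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\def\pr{\mathbf{Pr}}
\def\E{\mathbf{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{QoE Trade-offs to a Fraction of a Packet:\\ A Reflection Formula for Streaming with Poisson Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A file of $T$ packets is played at unit rate while its packets arrive as a Poisson process of rate $R$. ParandehGheibi, M\'edard, Shakkottai and Ozdaglar bounded the smallest initial buffer that keeps the interruption probability below $\epsilon$. For $R\le1$ their bounds differ by order $\sqrt T$ packets. We determine this buffer to within $1/(10(T-1))$ of a packet, for all $R>0$, $T\ge2$ and $\epsilon\le1/2$. The result rests on a three-term reflection formula for the interruption probability, whose relative error is at most $1/(10(T-1))$ for every rate and every initial buffer. The formula extends to slotted arrivals. For two or more independent erasure links with arbitrary erasure probabilities in $(0,1)$, the relative error is at most $19/(T-1)$. For a class of bursty arrival laws with entire generating functions it is $O(1/T)$, uniformly over exponential tilts of the law.
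\end{abstract}

\section{Introduction}

A media player on an unreliable channel stores part of the file before it starts to play. A small store makes a freeze likely, and a large one keeps the user waiting. These two costs are basic measures of the Quality of user Experience (QoE).

ParandehGheibi, M\'edard, Shakkottai and Ozdaglar \cite{PMSO} studied this trade-off for a file of $T$ packets, unit play rate and Poisson arrivals of rate $R$. They bounded the smallest initial buffer $D^*(\epsilon)$ whose interruption probability is at most $\epsilon$. For fixed $R>1$ and $\epsilon$, their bounds meet as $T\to\infty$. For $R\le1$, $\epsilon\le1/16$ and large $T$, they proved
\begin{equation}\label{old}
\tfrac12\sqrt{2TR\log(1/\epsilon)}\le D^*(\epsilon)-T(1-R)\le\sqrt{2TR\log(1/\epsilon)}.
\end{equation}
This leaves a factor of two at $R=1$. The bounds also stay apart when $R-1$ is of order $T^{-1/2}$. Our objective is one description of $D^*(\epsilon)$ that covers all these regimes, with an explicit error.

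We first show that the interruption probability equals a combination of two Poisson tails and one Poisson point mass, up to a relative error of $1/(10(T-1))$. The only restriction is $T\ge2$. We also give a version that uses only elementary functions and the normal distribution function (Theorem~\ref{thm:p}). We then prove achievability and converse bounds that locate $D^*(\epsilon)$ to within $1/(10(T-1))$ of a packet whenever $\epsilon\le1/2$ or $R\ge1$ (Theorems~\ref{thm:ach} and~\ref{thm:conv}). Here $R$ and $\epsilon$ may depend on $T$ in any way. Finally, we extend the formula to erasure links and to bursty slotted arrivals (Theorem~\ref{thm:gen}).

Several lines of earlier work bear on this problem. The journal version \cite{JSAC} of \cite{PMSO} adds Markovian channels for infinite files. Combes, Sidi and Elayoubi \cite{CSE} obtain order-optimal buffering bounds for general delays on several links. The exact interruption probability is a Borel--Tanner sum with about $T-D$ terms, where $D$ is the initial buffer. It follows from the ballot theorem \cite{Takacs} and was applied to streaming by Xu et al.\ \cite{Xu}; see \cite{BKM} for recent work on Poisson processes and linear boundaries. The sum can be evaluated numerically, but it does not display how $D^*(\epsilon)$ depends on the parameters.

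The closest approximations come from ruin theory. They include asymptotic expansions for random walks \cite{Borovkov}, corrected diffusion approximations \cite{Siegmund,Asmussen}, large deviation and saddlepoint formulas \cite{Hoglund,BNS}, and inverse Gaussian approximations \cite{Malinovskii}. These are asymptotic results. We know of no earlier relative error bound of order $1/T$ that holds simultaneously for all rates and all initial levels. This uniformity, with explicit constants and the resulting bound on $D^*(\epsilon)$, is our contribution. Two ideas are borrowed. Writing a hitting probability as the expectation of a function of the terminal state is the weak reflection principle \cite{BN}. Treating the poles near a saddle point exactly is the method of \cite{Bleistein,Temme,LR}.

\section{System Model and QoE Metrics}\label{sec:model}

We use the model of \cite{PMSO}, in which network coding lets the receiver pool the packets from all its peers. Useful packets arrive as a Poisson process $A$ of rate $R>0$. With a real initial buffer $D\ge0$, the buffer at time $s$ is
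\[
Q(s)=D+A(s)-s .
\]
It empties at $\tau_e=\inf\{s:Q(s)\le0\}$, and the download ends at $\tau_f=\inf\{s:A(s)\ge T-D\}$. The QoE metrics are
\[
p(D)=\pr\{\tau_e<\tau_f\},\qquad D^*(\epsilon)=\inf\{D\ge0:p(D)\le\epsilon\},\quad 0<\epsilon<1 .
\]
Raising $D$ delays $\tau_e$ and advances $\tau_f$, so $p$ is nonincreasing. It vanishes for $D\ge T$.

For an integer $m\ge0$ we write throughout
\[
t=D+m,\qquad p_m(D)=\pr\{\tau_e\le t\}.
\]
The buffer has no downward jumps, so $A(\tau_e)=\tau_e-D$ when $\tau_e$ is finite. Hence, for $D<T$,
\begin{equation}\label{mD}
p(D)=p_{m(D)}(D),\qquad m(D)=\lceil T-D\rceil-1,\qquad T-1\le D+m(D)<T .
\end{equation}

Let $\pi_k(\lambda)=e^{-\lambda}\lambda^k/k!$, with $\pi_{-1}=0$, and let $F_k=\pi_0+\dots+\pi_k$ be the Poisson distribution function. The standard normal density and upper tail are $\phi$ and $\bar\Phi$. We put $(m)_j=m(m-1)\cdots(m-j+1)$, and $[z^n]$ extracts a Taylor coefficient.

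\section{Optimal QoE Trade-offs}

The \emph{conjugate rate} $\tilde R$ is the second positive solution of $xe^{-x}=Re^{-R}$, with $\tilde R=1$ if $R=1$. Put $r=R-\tilde R=\log(R/\tilde R)$. For $R>1$ this is the exponent $\bar r(R)$ of \cite{PMSO}, and for $R<1$ it is negative. Define
\begin{equation}\label{gh}
g(w)=\frac{1-w}{1-(w/R)e^{R-w}},\qquad h(w)=g(w)-\frac{R}{R-w}-\frac{\tilde R}{\tilde R-w}=\sum_{j\ge0}h_jw^j .
\end{equation}
Removable singularities are always filled in by continuity. For $t>0$, our reflection formula is
\begin{equation}\label{phat}
\hat p_m(D)=F_m(Rt)+e^{-rD}F_m(\tilde Rt)+h(m/t)\,\pi_m(Rt).
\end{equation}
Set $\hat p(D)=\hat p_{m(D)}(D)$ for $D<T$, and $\hat p(D)=0$ for $D\ge T$.

We begin with two lemmas. The first expresses $p_m(D)$ through the law of $A(t)$ alone. It is a lattice form of the weak reflection principle.

\begin{lemma}\label{lem:weights}
Let $f$ be the probability generating function of $A(1)$, and let
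\[
G(z)=\frac{f(z)-zf'(z)}{f(z)-z}=\sum_{j\ge0}G_jz^j .
\]
Then $G_j\ge1$ for all $j\ge0$, and
\begin{equation}\label{weights}
p_m(D)=\sum_{j=0}^mG_j\,\pr\{A(t)=m-j\}.
\end{equation}
\end{lemma}

\begin{proof}
Write $f(z)-z=(1-z)(1-U(z))$, where $U(z)=\sum_k\pr\{A(1)>k\}z^k$ and $U(0)<1$. Then
\[
G(z)=1-z\,\frac{f'(z)-1}{f(z)-z}=\frac1{1-z}+\frac{zU'(z)}{1-U(z)} .
\]
The last term has nonnegative coefficients, so $G_j\ge1$.

For $n\ge1$,
\[
[z^n]Gf^n-[z^{n-1}]Gf^{n-1}=[z^n]G\cdot(f-z)f^{n-1}=[z^n]\Big(f^n-\frac zn(f^n)'\Big)=0 .
\]
Put $G_j=0$ for $j<0$. Since $G_0=1$, we get $\E[G_{n-A(n)}]=1$ for every integer $n\ge0$.

The right side of (\ref{weights}) is $\E[G_{m-A(t)}]$. If $\tau_e>t$, then $A(t)>m$ and $G_{m-A(t)}=0$. If $\tau_e\le t$, then $n=t-\tau_e=m-A(\tau_e)$ is a nonnegative integer. By the strong Markov property, the conditional expectation of $G_{m-A(t)}$ at time $\tau_e$ is then one.
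\end{proof}

The second lemma shows that $h$ is nearly linear on $[0,1]$, whatever the rate.

\begin{lemma}\label{lem:h}
For every $R>0$, the function $h$ is analytic in $|w|<2\pi+1$, and
\[
\sum_{j\ge2}\binom j2|h_j|\le\kappa:=0.094 .
\]
\end{lemma}

\begin{proof}
Let $E(w)=e^w-we^R/R$, so that $g=1-wE'/E$. The function $E$ is entire of order one, and $E(0)=1$. Hadamard's factorization theorem gives $E(w)=e^{cw}\prod_\omega(1-w/\omega)e^{w/\omega}$, where $\omega$ runs over the zeros with multiplicity. Therefore $[w^j]g=\sum_\omega\omega^{-j}$ for $j\ge2$. The real zeros are $R$ and $\tilde R$, which form a double zero if $R=1$. Thus
\[
h_j=\sum_{\omega\notin\mathbb R}\omega^{-j},\qquad j\ge2 .
\]
The nonreal zeros come in conjugate pairs. They are simple, because $E(w)=E'(w)=0$ forces $w=1$.

Let $L(w)=w-\log w$, with the principal logarithm. A zero $\omega$ with argument $\vartheta\in(0,\pi)$ satisfies $L(\omega)=L(R)+2\pi il$ for an integer $l$. Since $\operatorname{Im}\omega=\vartheta+2\pi l>0$, we have $l\ge0$.

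The derivative $L'(w)=1-1/w$ has positive imaginary part in the open upper half-plane. Integrating it along a segment shows that $L(\omega)\ne L(w)$ for any other point $w$ of that half-plane or of the positive axis. Hence $l\ne0$, and each $l\ge1$ occurs at most once. Moreover,
\[
|\omega|=\frac{2\pi l+\vartheta}{\sin\vartheta}\ge2\pi l+1 .
\]
This gives $|h_j|\le2\sum_{l\ge1}(2\pi l+1)^{-j}$ for $j\ge2$, and with it the analyticity. Finally, $\sum_j\binom j2x^j=x^2/(1-x)^3$ yields
\[
\sum_{j\ge2}\binom j2|h_j|\le2\sum_{l\ge1}\frac{2\pi l+1}{(2\pi l)^3}=\frac1{12}+\frac1{4\pi^3}\sum_{l\ge1}l^{-3}<0.094 .\qedhere
\]
\end{proof}

We can now bound the error of the reflection formula. Let $\zeta(x)=\operatorname{sgn}(x-1)\sqrt{2(x-1-\log x)}$.

\begin{theorem}\label{thm:p}
\emph{[Interruption probability]} Let $R>0$ and $D\ge0$, and let $m\ge0$ be an integer with $t=D+m>0$.
\begin{description}
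\item[(a)] We have
\begin{equation}\label{err}
|\hat p_m(D)-p_m(D)|\le\kappa\,\frac m{t^2}\,\pi_m(Rt)\le\frac\kappa t\,p_m(D).
\end{equation}
In particular, for all $T\ge2$,
\[
|\hat p(D)-p(D)|\le\frac{p(D)}{10(T-1)} .
\]
\item[(b)] If $m\ge1$, put $u=\sqrt m\,\zeta(Rt/m)$, $\tilde u=\sqrt m\,\zeta(\tilde Rt/m)$ and
\begin{equation}\label{pcheck}
\check p_m(D)=\bar\Phi(u)+e^{-rD}\bar\Phi(\tilde u)+\phi(u)\Big(\frac{g(m/t)}{\sqrt m}-\frac1u-\frac1{\tilde u}\Big).
\end{equation}
Then $|\check p_m(D)-p_m(D)|\le p_m(D)/(3m)$.
\end{description}
\end{theorem}

\begin{proof}
\emph{Part (a):} Here $f(z)=e^{R(z-1)}$, so $G(z)=g(Rz)$ and $G_j=R^j(R^{-j}+\tilde R^{-j}+h_j)$. We also have
\begin{equation}\label{conj}
\pi_{m-j}(\lambda)=\pi_m(\lambda)\,(m)_j\lambda^{-j},\qquad \pi_m(Rt)=e^{-rD}\pi_m(\tilde Rt).
\end{equation}
Lemma~\ref{lem:weights} therefore gives the exact identity
\begin{equation}\label{exact}
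p_m(D)=F_m(Rt)+e^{-rD}F_m(\tilde Rt)+H\pi_m(Rt),\qquad H=\sum_{j\ge0}h_j\frac{(m)_j}{t^j}.
\end{equation}
The terms $j=0,1$ of $H$ and of $h(m/t)$ agree. For $j\ge2$, the difference $m^j-(m)_j$ counts the non-injective maps from $j$ points to $m$ points, so it lies in $[0,\binom j2m^{j-1}]$. Since $m\le t$, Lemma~\ref{lem:h} gives $|H-h(m/t)|\le\kappa m/t^2$.

The second inequality in (\ref{err}) holds because $A(t)=m$ implies $\tau_e\le t$. The last claim follows from (\ref{mD}).

\emph{Part (b):} See Appendix~\ref{app:normal}.
\end{proof}

To turn an error in probability into an error in buffer size, we need a lower bound on the slope of $p_m$.

\begin{lemma}\label{lem:slope}
Let $t=D+m>0$.
\begin{description}
\item[(a)] If $m\le Rt$, then $-p_m'(D)\ge R\,\pi_m(Rt)$.
\item[(b)] If $m>Rt$, then $R<1$, $p_m(D)>\frac12$ and $\hat p_m(D)>\frac12$.
\end{description}
\end{lemma}

\begin{proof}
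\emph{Part (a):} Differentiating (\ref{weights}) gives
\[
-p_m'(D)=R\sum_{j=0}^mG_j\big(\pi_{m-j}(Rt)-\pi_{m-j-1}(Rt)\big).
\]
Every difference is nonnegative because $m\le Rt$. Use $G_j\ge1$ and sum the differences.

\emph{Part (b):} We have $t\ge m>Rt$, so $R<1$ and $t\ge m\ge1$. By Lemma~\ref{lem:weights} and (\ref{err}), both $p_m(D)$ and $\hat p_m(D)$ are at least
\[
F_m(Rt)-\tfrac12\pi_m(Rt)=\tfrac12\big(F_{m-1}(Rt)+F_m(Rt)\big)>F_{m-1}(m)+\tfrac12\pi_m(m).
\]
The strict inequality holds because each $F_k$ is decreasing. Szeg\H o and Watson \cite{Szego,Watson} proved Ramanujan's assertion that $F_{m-1}(m)+\eta_m\pi_m(m)=\frac12$ for some $\eta_m\in[\frac13,\frac12]$. So the right side is at least $\frac12$.
\end{proof}

The next two theorems assume
\begin{equation}\label{hyp}
T\ge2,\qquad\text{and}\qquad \epsilon\le\tfrac12\ \text{ or }\ R\ge1 .
\end{equation}
We put $\delta=1/(10(T-1))$.

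\begin{theorem}\label{thm:ach}
\emph{[Achievability]} Assume (\ref{hyp}). If $D\ge0$ and $\hat p(D)\le\epsilon$, then $D^*(\epsilon)\le D+\delta$.
\end{theorem}

\begin{proof}
The case $D\ge T$ is trivial. Otherwise let $m=m(D)$, so that $t\ge T-1$. Lemma~\ref{lem:slope}(b) and (\ref{hyp}) give $m/t\le\min\{R,1\}$.

For $s\ge0$ we have $m\le R(t+s)$ and $\pi_m(R(t+s))\ge e^{-Rs}\pi_m(Rt)$. Integrating Lemma~\ref{lem:slope}(a) gives
\[
p_m(D)-p_m(D+\delta)\ge(1-e^{-R\delta})\,\pi_m(Rt).
\]
By concavity, and since $\delta\le0.1$,
\[
1-e^{-R\delta}\ge\min\{R,1\}(1-e^{-\delta})\ge\frac mt\cdot0.95\,\delta\ge\kappa\frac m{t^2}.
\]
Now $m(D+\delta)\le m$, so (\ref{err}) yields $p(D+\delta)\le p_m(D+\delta)\le\hat p_m(D)\le\epsilon$.
\end{proof}

\begin{theorem}\label{thm:conv}
\emph{[Converse]} Assume (\ref{hyp}). If $D\ge0$ and $\hat p(D)>\epsilon$, then $D^*(\epsilon)\ge D-\delta$.
\end{theorem}

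\begin{proof}
We may assume $\delta\le D<T$. Since $p$ is nonincreasing, it suffices to show that $p(D-\delta)>\epsilon$. Suppose not, and let $m=m(D)$ and $t=D+m$.

As $m\le m(D-\delta)$, we have $p_m(D-\delta)\le\epsilon$. Lemma~\ref{lem:slope}(b) and (\ref{hyp}) then give $m\le R(t-\delta)$. The function $\pi_m$ decreases on $[m,\infty)$, so Lemma~\ref{lem:slope}(a) gives
\[
p_m(D-\delta)-p_m(D)\ge R\delta\,\pi_m(Rt)\ge\kappa\frac m{t^2}\,\pi_m(Rt).
\]
By (\ref{err}), $\hat p(D)\le p_m(D-\delta)\le\epsilon$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:main}
Let $\hat D(\epsilon)=\inf\{D\ge0:\hat p(D)\le\epsilon\}$. Under (\ref{hyp}),
\[
|D^*(\epsilon)-\hat D(\epsilon)|\le\frac1{10(T-1)} .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:ach} to every $D$ with $\hat p(D)\le\epsilon$, and Theorem~\ref{thm:conv} to every $D\in[0,\hat D(\epsilon))$.
\end{proof}

The same bound holds at any point where $\hat p$ crosses the level $\epsilon$. One can therefore use bisection without checking that $\hat p$ is monotone.

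Tightness in \cite{PMSO} means that the \emph{relative} error in $D^*(\epsilon)$ vanishes for fixed $R\neq1$ and $\epsilon$. Here the \emph{absolute} error vanishes, uniformly under (\ref{hyp}). For fixed $\epsilon$ the formula can also be solved explicitly in the regimes where the earlier bounds stay apart.

\begin{corollary}\label{cor:exp}
Fix $\epsilon\in(0,1)$ and let $T\to\infty$.
\begin{description}
\item[(a)] Let $R=1+\beta/\sqrt T$ with $\beta\in\mathbb R$ fixed. Let $y>0$ solve $\bar\Phi(y+\beta)+e^{-2\beta y}\bar\Phi(y-\beta)=\epsilon$, and put $M=\bar\Phi(y-\beta)/\phi(y-\beta)$. Then
\[
D^*(\epsilon)=y\sqrt T+\frac{2\beta^2yM-y^2}{6(1+\beta M)}+O(T^{-1/2}).
\]
For $R=1$ this is $y\sqrt T-y^2/6+O(T^{-1/2})$, with $y=\bar\Phi^{-1}(\epsilon/2)$.
\item[(b)] Let $R<1$ be fixed and let $T$ be an integer. Put $z=\bar\Phi^{-1}(\epsilon)$ and
\[
X=T(1-R)+z\sqrt{RT}-\frac{z^2}6+R-\frac13+\frac{R^2}{2(1-R)} .
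\]
Then $D^*(\epsilon)=\lfloor X\rfloor+\min\{1,(X-\lfloor X\rfloor)/R\}+O(T^{-1/2})$.
\end{description}
\end{corollary}

The proof is in Appendix~\ref{app:exp}. Part (a) is a corrected diffusion approximation in the sense of \cite{Siegmund}. We record both parts because they show what replaces (\ref{old}).

\section{Erasure Links and Bursty Arrivals}

Now let time be slotted, with one packet played per slot. The numbers of arrivals in different slots are independent and identically distributed, with generating function
\[
f(z)=\psi(\theta z)/\psi(\theta),\qquad\theta>0 .
\]
Here $\psi(w)=\sum_k\psi_kw^k$ is an entire probability generating function with mean one and $\psi_0,\psi_1>0$. The tilt $\theta$ sets the arrival rate, and $\pr_\theta$ denotes the resulting law.

An arrival law has this form whenever its generating function is entire and it gives positive mass to $0$, to $1$ and to some larger value. Compound Poisson arrivals with bounded bursts are an example, provided bursts of size one occur. So are $K\ge2$ independent erasure links, each delivering one packet per slot with its own probability in $(0,1)$. In that case
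\begin{equation}\label{links}
\psi(w)=\prod_{i=1}^K(1-q_i+q_iw),\qquad 0<q_i<1,\quad\sum_iq_i=1 .
\end{equation}

Let $0\le D<T$ be integers with $T\ge2$, and define $p(D)$ as in Section~\ref{sec:model} using integer times. Then $t=T-1$, $m=t-D$ and $p(D)=p_m(D)$. The function $E(w)=\psi(w)-w\psi(\theta)/\theta$ is strictly convex on $(0,\infty)$ and has two zeros there, $\theta$ and $\tilde\theta$, counted with multiplicity. They lie on either side of $1$, or both equal $1$. In this section and in Appendix~\ref{app:gen}, put
\[
h(w)=1-\frac{wE'(w)}{E(w)}-\frac\theta{\theta-w}-\frac{\tilde\theta}{\tilde\theta-w},\qquad b_k=[w^k]\psi^t,\qquad a=\min\{1,b_{m-1}/b_m\},
\]
\[
\hat p(D)=\pr_\theta\{A(t)\le m\}+(\tilde\theta/\theta)^D\,\pr_{\tilde\theta}\{A(t)\le m\}+h(a)\,\pr_\theta\{A(t)=m\}.
\]
For $\psi(w)=e^{w-1}$ and $\theta=R$ this is (\ref{phat}).

\begin{theorem}\label{thm:gen}
\emph{[Slotted arrivals]}
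\begin{description}
\item[(a)] There is a constant $C$, depending only on $\psi$, such that for all $\theta>0$ and all integers $T\ge2$ and $0\le D<T$,
\[
|\hat p(D)-p(D)|\le\frac C{T-1}\,p(D).
\]
\item[(b)] For erasure links (\ref{links}) one may take $C=19$, whatever $K$ and the $q_i$ are.
\end{description}
\end{theorem}

The proof is in Appendix~\ref{app:gen}. If $\eta=C/(T-1)<1$, the theorem shows that $D$ meets the target $\epsilon$ when $\hat p(D)\le(1-\eta)\epsilon$, and misses it when $\hat p(D)>(1+\eta)\epsilon$.

\section{Numerical Results}

The table shows a short file, $T=11$ and $D=5$, for which $m=5$ and $t=10$. The exact value is the Borel--Tanner sum $\sum_{k=0}^m\frac D{D+k}\pi_k(R(D+k))$ \cite{Takacs,Xu}. The last column is the martingale bound \cite[Lemma 2]{PMSO} with its parameter optimized. The rates $\log2$ and $2\log2$ are conjugate.
\begin{center}
\begin{tabular}{c|cccc}
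$R$ & exact & formula (\ref{phat}) & formula (\ref{pcheck}) & bound of \cite{PMSO}\\ \hline
$\log2$ & 0.3540 & 0.3537 & 0.3557 & 0.830\\
$1$ & 0.09064 & 0.09054 & 0.09112 & 0.256\\
$2\log2$ & 0.01106 & 0.01105 & 0.01112 & 0.0259
\end{tabular}
\end{center}
Formula (\ref{phat}) is already accurate to about $0.1\%$ at this length.

For $R=1$, $T=1000$ and $\epsilon=0.01$, the two sides of (\ref{old}) equal $48.0$ and $96.0$. The two terms of Corollary~\ref{cor:exp}(a) give $80.35$.

\section{Conclusions}

For Poisson arrivals and $T\ge2$, one reflection formula gives the interruption probability with relative error at most $1/(10(T-1))$. When $\epsilon\le1/2$ or $R\ge1$, it gives the minimum initial buffer with the same absolute error. The bounds are uniform because only two roots of $we^{-w}=Re^{-R}$ can come near the unit disc, and the formula treats both exactly. The same approach covers erasure links and bursty slotted arrivals. Our proofs use independent increments, and we have not obtained a corresponding bound for channels with memory.

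\appendices

\section{Proof of Theorem \ref{thm:p}(b)}\label{app:normal}

Let $\nu(x)=1/(x-1)-1/\zeta(x)$. This function is smooth on $(0,\infty)$, and $\nu(1)=-1/3$. Let $\Gamma_m=m!\,e^m/(m^m\sqrt{2\pi m})$. Stirling's bounds give $1\le\Gamma_m\le e^{1/(12m)}$, and
\begin{equation}\label{stir}
\pi_m(mx)=\frac{\phi(\sqrt m\,\zeta(x))}{\Gamma_m\sqrt m}.
\end{equation}
The next lemma is the first step of Temme's expansion \cite{Temme}, with an explicit error.

\begin{lemma}\label{lem:temme}
For $m\ge1$ and $x>0$, let $S(x)=\bar\Phi(\sqrt m\,\zeta(x))/\Gamma_m+\nu(x)\pi_m(mx)$. Then
\[
\Big(1-\frac1{5m}\Big)F_{m-1}(mx)\le S(x)\le F_{m-1}(mx).
\]
\end{lemma}

\begin{proof}
Using $\zeta'=(x-1)/(x\zeta)$ and (\ref{stir}), we find
\[
-\frac d{dx}F_{m-1}(mx)=\frac mx\pi_m(mx),\qquad -S'(x)=\frac mx\pi_m(mx)\Big(1-\frac{x\nu'(x)}m\Big).
\]
Both functions vanish at infinity, so it suffices to show $0\le x\nu'(x)\le1/5$. With $y=x-1$,
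\[
x\nu'(x)=\frac{v^{-3/2}-x}{y^2},\qquad v=\frac{\zeta(x)^2}{y^2}=\int_0^1\frac{2s\,ds}{1+sy}.
\]

Jensen's inequality gives $v^{-3/2}\le(1+2y/3)^{3/2}$. The right side has a decreasing second derivative. By Taylor's formula with integral remainder, $((1+2y/3)^{3/2}-1-y)/y^2$ is therefore largest at $y=-1$, where it equals $3^{-3/2}<1/5$.

For the lower bound, the function $y^2x^{-2/3}-\zeta(x)^2$ vanishes at $x=1$. Its derivative is
\[
\frac{2y}x\Big(\frac{2x^{1/3}+x^{-2/3}}3-1\Big),
\]
which has the sign of $y$ by the arithmetic--geometric mean inequality. Hence $v\le x^{-2/3}$.
\end{proof}

We next bound the sum $H$ in (\ref{exact}) from below. We have $h(0)=-1$ and
\begin{equation}\label{h1}
h(1)=-2+\frac{R+\tilde R-2}{(R-1)(1-\tilde R)}\quad(R\ne1),\qquad h(1)=-\frac43\quad(R=1).
\end{equation}
The logarithmic mean of $R$ and $\tilde R$ is one, so $R+\tilde R\ge2$ and $h(1)\ge-2$. With $a=m/t$, Lemma~\ref{lem:h} gives
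\[
H=(1-a)h(0)+ah(1)+\sum_{j\ge2}h_j\Big(\frac{(m)_j}{t^j}-a\Big)\ge-2-\kappa .
\]
By (\ref{exact}), the quantity $V=F_{m-1}(Rt)+e^{-rD}F_{m-1}(\tilde Rt)$ is thus at most $(1+\kappa)p_m(D)$.

From (\ref{conj}) and (\ref{stir}),
\[
\hat p_m(D)=V+(h(a)+2)\pi_m(Rt),\qquad
\frac{\check p_m(D)}{\Gamma_m}=S(R/a)+e^{-rD}S(\tilde R/a)+(h(a)+2)\pi_m(Rt).
\]
Lemma~\ref{lem:temme} gives $0\le\hat p_m(D)-\check p_m(D)/\Gamma_m\le V/(5m)$. Combining this with (\ref{err}) and $t\ge m$,
\[
1-\frac\kappa m-\frac{1+\kappa}{5m}\le\frac{\check p_m(D)}{p_m(D)}\le e^{1/(12m)}\Big(1+\frac\kappa m\Big).
\]
Both ends are within $1/(3m)$ of one. \qed

\section{Proof of Corollary \ref{cor:exp}}\label{app:exp}

We apply Theorem~\ref{thm:p}(b) with $m=m(D)$ and $a=m/t$. In both parts $m$ is of order $T$, so the error is $O(1/T)$. We use $e^{-rD}\phi(\tilde u)=\phi(u)$. We also use the Taylor expansion, for bounded $s=(\lambda-m)/\sqrt\lambda$,
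\begin{equation}\label{uexp}
\sqrt m\,\zeta(\lambda/m)=s+\frac{s^2}{6\sqrt\lambda}+O(1/\lambda).
\end{equation}

\emph{Part (a):} The left side of the equation for $y$ decreases from $1$ to $0$ on $(0,\infty)$. Indeed, its derivative is $-2\phi(y+\beta)(1+\beta M)$, and for $\beta<0$ we have $M<1/(y-\beta)<1/|\beta|$.

Let $D=y\sqrt T+c$ with $c$ bounded. We have $\tilde R=1-\beta/\sqrt T+2\beta^2/(3T)+O(T^{-3/2})$. Up to errors $O(1/T)$,
\begin{align*}
u&=y+\beta+T^{-1/2}\big(c+\tfrac16(y+\beta)(y-2\beta)\big),\\
\tilde u&=y-\beta+T^{-1/2}\big(c+\tfrac23\beta^2+\tfrac16(y-\beta)(y+2\beta)\big),\\
rD&=2\beta y+T^{-1/2}\big(2\beta c-\tfrac23\beta^2y\big).
\end{align*}
The last term of (\ref{pcheck}) equals $\phi(u)m^{-1/2}\big(2+h(a)+\nu(R/a)+\nu(\tilde R/a)\big)$. By (\ref{h1}), $h(1)=-\frac43+O(T^{-1/2})$. Together with $h(0)=-1$ and Lemma~\ref{lem:h}, this bounds $h'$ on $[0,1]$. Since $a=1+O(T^{-1/2})$ and $\nu(1)=-\frac13$, that last term is $O(1/T)$. Hence
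\[
p(D)=\epsilon-\frac{\phi(y+\beta)}{\sqrt T}\Big(2c(1+\beta M)+\frac{y^2-2\beta^2yM}3\Big)+O(1/T),
\]
uniformly for bounded $c$. The claim follows because $p$ is nonincreasing.

\emph{Part (b):} Let $D=X+O(1)$. Then $a=R+O(T^{-1/2})$, and $\tilde u$ is positive and of order $\sqrt T$. So $e^{-rD}\bar\Phi(\tilde u)-\phi(u)/\tilde u=O(T^{-3/2})$. Expanding $g$ at its pole $R$ gives $g(a)=\frac R{R-a}+\frac{R^2}{2(1-R)}+O(a-R)$. Therefore
\[
p(D)=\bar\Phi(u)+\frac{\phi(u)}{\sqrt{RT}}\Big(\frac23+\frac{R^2}{2(1-R)}\Big)+O(1/T).
\]
Put $\ell(D)=RD+(1-R)\lfloor D\rfloor$. Since $m=T-1-\lfloor D\rfloor$, we have $Rt-m=\ell(D)-(1-R)(T-1)$. By (\ref{uexp}),
\[
p(D)=\epsilon-\frac{\phi(z)}{\sqrt{RT}}\big(\ell(D)-X\big)+O(1/T).
\]
The least $D$ with $\ell(D)\ge x$ is $\lfloor x\rfloor+\min\{1,(x-\lfloor x\rfloor)/R\}$. This is a Lipschitz function of $x$, and evaluating it at $x=X\pm O(T^{-1/2})$ proves the claim. \qed

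\section{Proof of Theorem \ref{thm:gen}}\label{app:gen}

The buffer falls by at most one per slot, so Lemma~\ref{lem:weights} holds with the same proof. Its function $G(z)$ equals $1-wE'(w)/E(w)$ at $w=\theta z$. Also $\pr_\theta\{A(t)=k\}=b_k\theta^k/\psi(\theta)^t$ and $\psi(\theta)/\theta=\psi(\tilde\theta)/\tilde\theta$. As in (\ref{exact}), $p(D)$ is therefore given by the formula for $\hat p(D)$ with $h(a)$ replaced by
\[
H=\sum_{j=0}^mh_j\,b_{m-j}/b_m .
\]
Since $\pr_\theta\{A(t)=m\}\le p(D)$, it suffices to prove $|H-h(a)|\le C/t$. For $m=0$ both terms equal $h_0$, so let $m\ge1$.

\emph{Part (a):} Below, $c$ and $C$ denote positive constants that depend only on $\psi$.

We first show that $h'$ and $h''$ are bounded on the closed unit disc, uniformly in $\theta$. Let $w_-\le1\le w_+$ be $\theta$ and $\tilde\theta$ in increasing order. For $k\ge1$, the coefficient of $w^k$ in $E(w)/(w-w_-)$ is $\sum_{n>k}\psi_nw_-^{n-1-k}$. This is nonnegative, and it is positive for $k=1$. The quotient vanishes at $w_+$. It is therefore a multiple of $1-J(z)$, where $z=w/w_+$ and $J$ is an entire probability generating function with $J(0)=0<J'(0)$. Thus
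\[
h(w)=-1-\frac{zW'(z)}{W(z)},\qquad W(z)=\frac{1-J(z)}{1-z}.
\]
The function $W$ has no zero in $|z|\le1$, because $\operatorname{Re}(1-J(z))\ge J'(0)\operatorname{Re}(1-z)$ there and $W(1)=J'(1)\ge1$. For $w_+\in[1,2]$ the claim now follows by continuity and compactness. For $w_+\ge2$ and $|w|\le3/2$, we have $|z|\le3/4$, $|J(z)|\le3/4$ and $|J'(z)|\le2$. So $h=-1+zJ'/(1-J)-z/(1-z)$ is bounded there by an absolute constant, and Cauchy's estimates apply.

Next, let $\alpha\in(0,1]$ solve $\alpha\psi'(\alpha)/\psi(\alpha)=m/t$. Let $N$ have generating function $\psi(\alpha z)/\psi(\alpha)$ and variance $v$, and put $\chi(s)=\E[e^{is(N-m/t)}]$. Cauchy's formula gives
\begin{equation}\label{ratio}
H-h(\alpha)=\frac{\int_{-\pi}^\pi\big(h(\alpha e^{is})-h(\alpha)\big)\chi(s)^t\,ds}{\int_{-\pi}^\pi\chi(s)^t\,ds}.
\end{equation}
We have $\pr\{N=0\}\ge\psi_0$, $\pr\{N=1\}\ge\psi_1\alpha$ and $\E[N^3]\le C\alpha$. Hence $m/t$ and $v$ lie in $[c\alpha,C\alpha]$. For $|s|\le\pi$, the same bounds give $|\chi(s)|\le e^{-c\alpha s^2}$ and $|\chi(s)-e^{-vs^2/2}|\le C\alpha|s|^3$. Consequently
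\[
|\chi(s)^t|\le e^{-cms^2},\qquad|\chi(s)^t-e^{-tvs^2/2}|\le Cm|s|^3e^{-cms^2}.
\]
Now $h(\alpha e^{is})-h(\alpha)=i\alpha h'(\alpha)s+O(\alpha s^2)$, and $se^{-tvs^2/2}$ is odd. So the numerator of (\ref{ratio}) has modulus at most $C\alpha m^{-3/2}$.

The denominator is at least $cm^{-1/2}-C/m$. It also equals $2\pi$ times the probability that $t$ independent copies of $N$ sum to $m$. Since $\pr\{N=0\}\ge e^{-\alpha/\psi_0}$, this probability is at least $\binom tm(\psi_1\alpha)^me^{-t\alpha/\psi_0}\ge c^m$. The first bound handles large $m$ and the second handles the remaining $m$. So the denominator is always at least $cm^{-1/2}$.

We conclude that $|H-h(\alpha)|\le C\alpha/m\le C/t$. The same argument with $w$ in place of $h(w)$ gives $|b_{m-1}/b_m-\alpha|\le C/t$. Hence $|a-\alpha|\le C/t$ and $|H-h(a)|\le C/t$.

\emph{Part (b):} Order the links so that $q_1\ge q_2\ge\cdots$. Put $x_i=q_i/(1-q_i)$, $\sigma^2=\sum_iq_i(1-q_i)$ and $B=\sum_{i\ge2}x_i$. We have $B\le(1-q_1)/(1-q_2)$, $q_2\le1/2$ and $\sigma^2\ge1-q_1$. Hence
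\begin{equation}\label{B}
B\le1,\qquad B^2\le B\le2\sigma^2 .
\end{equation}
Let $\mu(w)=w\psi'(w)/\psi(w)=\sum_ix_iw/(1+x_iw)$. On $[0,1]$ it increases from $0$ to $1$, with $\mu'\ge\sigma^2$.

We first control the ratios $a_k=b_{k-1}/b_k$, as in \cite{Pitman}. For $0\le k\le t$, let $\alpha_k\in[0,1]$ solve $t\mu(\alpha_k)=k$. Darroch's theorem \cite{Darroch} states that if a sum of independent Bernoulli variables has an integer mean, then that mean is a mode. Applying it at the tilts $\alpha_{k-1}$ and $\alpha_k$ gives $\alpha_{k-1}\le a_k\le\alpha_k$ for $1\le k\le t$. In particular $a=a_m$. With $a_k=0$ for $k\le0$, we get
\[
0\le a-a_{m-i}\le\frac{i+1}{t\sigma^2}\le\frac{2i}{t\sigma^2},\qquad i\ge1 .
\]
Since $b_{m-j}/b_m=\prod_{i=0}^{j-1}a_{m-i}$ and all factors lie in $[0,1]$,
\begin{equation}\label{ratios}
|a^j-b_{m-j}/b_m|\le\frac2{t\sigma^2}\binom j2,\qquad j\ge0 .
\end{equation}

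We next locate the zeros of the polynomial $E$. For $j\ge1$ we have $h_j=\sum\omega^{-j}$, summed over its nonreal and negative zeros. On the closed upper half-plane, away from $0$ and the points $-1/x_i$, let
\[
L(w)=\sum_i\log(1+x_iw)-\log w,
\]
with all arguments in $[0,\pi]$. A zero $\omega$ there satisfies $L(\omega)=L(\theta)+2\pi il$ for an integer $l$, which we call its index. We have $l\ge0$, because $\operatorname{Im}L\ge-\pi$.

In the variable $\xi=\log w$, the derivative of $L$ is $\mu(w)-1$. It has positive imaginary part on the convex strip $0<\operatorname{Im}\xi<\pi$. As in Lemma~\ref{lem:h}, a nonreal zero is therefore simple, and no other zero in the closed upper half-plane shares its index. In particular its index is not $0$.

At a negative zero of index $l$, exactly $2l+1$ of the factors $1+x_i\omega$ are negative. This confines $\omega$ to one interval, on which $\mu'>0$. By Rolle's theorem there are at most two such zeros, counted with multiplicity. The index $0$ is impossible here too. In that case
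\[
\frac{\psi(\omega)}\omega=\Big(q_1+\frac{1-q_1}\omega\Big)\prod_{i\ge2}(1-q_i+q_i\omega)
\]
would have all its factors in $(0,1)$, whereas $\psi(\omega)/\omega=\psi(\theta)/\theta\ge1$.

Thus each index $l\ge1$ accounts for at most two zeros, conjugates included, and these are all the zeros that enter $h_j$. In the closed upper half-plane, $\arg(1+x_1\omega)\le\arg\omega$ and $\arg(1+z)\le\pi|z|$. Hence $2\pi l\le\pi B|\omega|$, that is, $|\omega|\ge2l/B$. By (\ref{B}),
\[
\sum_{j\ge2}\binom j2|h_j|\le2B^2\sum_{l\ge1}\frac{2l}{(2l-1)^3}\le4.6\,B^2\le9.2\,\sigma^2 .
\]
Together with (\ref{ratios}), this gives $|H-h(a)|\le18.4/t$. \qed

\end{document}
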